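# A Single Short Proof of the Regret Bounds for Budgeted Multi-Armed Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Xu and Xu (JAIR, 2025) gave $O(\ln B)$ regret bounds for two algorithms for the Multi-Armed Bandit problem with budget $B$: UF for fixed costs and ULV for variable costs. We prove both bounds by one argument, with the algorithms and assumptions unchanged. The usual proof shows that every arm is estimated accurately, and then solves for the number of pulls that rules out a suboptimal arm. Ours omits both steps. An arm's index already limits the loss that the arm has actually incurred, and Wald's equation converts that loss into regret. Concentration is needed for a single optimal arm only. The argument also lowers both coefficients of $\ln B$ by a factor of at least four, and it allows the cost and reward of a pull to be dependent.

## 1. Introduction

In a budgeted Multi-Armed Bandit (MAB) problem, each action is paid for from a limited resource, such as a battery or an advertising account. There is a set $J$ of $K$ arms and a budget $B$. Each arm $j$ has its own *i.i.d.* sequence of cost–reward pairs, independent of those of the other arms, and its $n$-th pull reveals the $n$-th pair. The mean cost is $c_j$, and $\lambda\doteq\min_j c_j>0$. Rewards lie in $[0,1]$ and have unknown mean $v_j$. We study two models.

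**Budgeted MAB with Fixed Costs** (BMAB-FC; Tran-Thanh et al., 2012). A pull of $j$ costs exactly $c_j\ge1$, and only affordable arms may be pulled. The budget satisfies $B>\sum_j c_j$.

**Budgeted MAB with Variable Costs** (BMAB-VC; Ding et al., 2013). Costs are random in $[0,1]$ with unknown means, but $\lambda$ is known. The first pull whose cost exceeds the remaining budget earns nothing and ends the run. The budget satisfies $B>K$.

The regret of an algorithm is $R(\mathrm{ALG})=\mathbb E[\mathrm{OPT}]-\mathbb E[\mathrm{ALG}]$, its shortfall in expected total reward against the best strategy that knows the distributions. Xu and Xu (2025) have two main theorems, one regret bound for each model. Our aim is a simpler proof of both, including their lower-order terms.

Table 1: Notation.

| Symbol | Meaning |
|---|---|
| $\rho_j=v_j/c_j$ | Density of arm $j$ |
| $*$ | A fixed arm of largest density |
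| $d_j=\rho_*-\rho_j$ | Density gap |
| $\alpha_j=c_jd_j=\rho_*c_j-v_j$ | Expected loss from one pull of $j$ |
| $r_n=\sqrt{2\ln B/n}$ | Confidence radius after $n$ pulls |
| $\sigma$ | $0$ in BMAB-FC, $1$ in BMAB-VC |
| $h$ | $c_*$ in BMAB-FC, $1$ in BMAB-VC |

## 2. Main Techniques

Run any strategy, and stop it by any rule that depends only on the past. Let $N_j$ be the number of pulls of arm $j$, and let $C_j$ and $V_j$ be the sums of the costs and rewards that they reveal. The event $N_j\ge n$ is independent of the $n$-th pair of arm $j$. Summing nonnegative terms over $n$ therefore gives the equation of Wald (1944):

$$\mathbb E[C_j]=c_j\,\mathbb E[N_j],\qquad \mathbb E[V_j]=v_j\,\mathbb E[N_j].\tag{1}$$

Let ALG pull each arm once and then continue at least as long as the remaining budget is $h$ or more. Both UF and ULV do so. Let $T$ be the first round $t\ge K$ after which less than $h$ remains. **For ALG, the quantities $N_j,C_j,V_j$ count only rounds $1,\dots,T$.** All these pulls are paid for, so $\sum_jC_j\le B$. Moreover, arm $*$ is affordable in every round $K<t\le T$.

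The next lemma is a version of the known budget-based decomposition (Xia et al., 2015; Xu & Xu, 2025).

**Lemma 1.** *We have $\mathbb E[T]\le B/\lambda$ and*
$$R(\mathrm{ALG})\le(h+\sigma)\rho_*+\sum_{j:d_j>0}\alpha_j\,\mathbb E[N_j].$$

*Proof.* By (1), $\lambda\,\mathbb E[T]\le\mathbb E[\sum_jC_j]\le B$. Hence, almost surely, $T$ is finite and $\sum_jC_j>B-h$. Rewards after round $T$ are nonnegative, so (1) gives
$$\mathbb E[\mathrm{ALG}]\ge\sum_j(\rho_*c_j-\alpha_j)\,\mathbb E[N_j]\ge\rho_*(B-h)-\sum_j\alpha_j\,\mathbb E[N_j].$$
The pulls of OPT cost at most $B+\sigma$ in total, counting a final unaffordable one. Applying (1) to OPT, with $v_j\le\rho_*c_j$, gives $\mathbb E[\mathrm{OPT}]\le\rho_*(B+\sigma)$. □

**A Count-based Analysis.** The standard way to continue is to bound $N_j$ on an event where all arms are estimated accurately (Slivkins, 2019, Chapter 1; Xu & Xu, 2025). This requires excluding lucky runs of a suboptimal arm, because they lead to extra pulls.

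**A Charge-based Analysis.** Lucky runs need not be excluded, since the algorithm collects their rewards. To use this, give a pull of $j$ with realized cost $x$ and realized reward $y$ the *charge*
$$2(\rho_*x-y)-\alpha_j,$$
which is twice its realized loss minus its expected loss. By (1), the total charge $Q_j$ of arm $j$ satisfies
$$Q_j=2(\rho_*C_j-V_j)-\alpha_jN_j,\qquad \mathbb E[Q_j]=\alpha_j\,\mathbb E[N_j].\tag{2}$$
So we may bound $Q_j$ in place of $\alpha_jN_j$. Section 5 does this directly from the selection rule, whatever the samples of arm $j$ are.

## 3. Main Contributions

The algorithms and the original bounds are due to Xu and Xu (2025). Our contribution is the proof through (2), whose antecedents are credited in Section 6. Besides Markov's inequality, the only result we quote is that of Hoeffding (1963): the average of $n$ *i.i.d.* variables in $[0,1]$ exceeds its mean by more than $r>0$ with probability at most $e^{-2nr^2}$, and the same holds for the lower tail.

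### 3.1 Regret Bounds for BMAB-FC

**Theorem 1.** *On every instance of* BMAB-FC,
$$R(\mathrm{UF})\le\sum_{j:d_j>0}\Big(\frac{2\ln B}{c_jd_j}+c_j+1\Big)+1+\frac2B.$$

**Comparison with Xu and Xu (2025).** Their Theorem 1 is this bound with $8\ln B$ in place of $2\ln B$. Its proof uses two-sided confidence intervals for all $K$ arms. It then bounds each $N_j$ in two parts, before and after arm $*$ becomes unaffordable. We use one tail of one arm, and neither count.

### 3.2 Regret Bounds for BMAB-VC

**Theorem 2.** *On every instance of* BMAB-VC,
$$R(\mathrm{ULV})\le\sum_{j:d_j>0}\Big(\frac{2(1+\rho_*)^2\ln B}{\alpha_j}+4\rho_*\Big)+\Big(2+\frac4{B\lambda}\Big)\rho_*.$$

**Comparison with Xu and Xu (2025).** Their Theorem 2 has the same last term, and its summands are $8\ln B\cdot(2+\alpha_j)^2/(\alpha_jc_j^2)+1$. Lemma 2 below shows that ours are smaller for every admissible budget, so their theorem follows in full.

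Their proof is a second analysis, with intervals for all $2K$ means. It splits into cases by the sign of a perturbed denominator and then solves a fractional inequality for the pull count. None of this is needed here. We also avoid two steps that would need further justification. Their Lemma 6 applies Hoeffding's inequality conditionally on the length of the run, which depends on the samples. Their Lemma 7 accounts for an arm's last pull by $1$, although $\alpha_j$ can exceed $1$.

**Lemma 2.** *In* BMAB-VC, *if $d_j>0$, then*
$$\frac{2(1+\rho_*)^2\ln B}{\alpha_j}+4\rho_*\le\frac{8(1+\rho_*)^2\ln B}{\alpha_j}\le\frac{8(2+\alpha_j)^2\ln B}{\alpha_jc_j^2}.$$

*Proof.* Here $B>K\ge2$, so $4<6\ln B$. Also $\alpha_j\le\rho_*$, so $\rho_*\le(1+\rho_*)^2/\alpha_j$. These give the first inequality. The second follows from $(1+\rho_*)c_j=c_j+v_j+\alpha_j\le2+\alpha_j$. □

## 4. Main Algorithms

We recall the algorithms of Xu and Xu (2025). Let $\hat c_{j,n}$ and $\hat v_{j,n}$ be the averages of the first $n$ costs and rewards of arm $j$. When the arm has been pulled $n$ times, its *index* is
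$$I_{j,n}=\frac{\hat v_{j,n}+r_n}{D_{j,n}},\qquad D_{j,n}=\begin{cases}c_j&\text{in BMAB-FC},\\ \max(\hat c_{j,n}-r_n,\ \lambda)&\text{in BMAB-VC}.\end{cases}$$

> **Algorithm 1 (UF, for BMAB-FC).** Try every arm once. Then, while some arm is affordable, pull an affordable arm of largest index.

> **Algorithm 2 (ULV, for BMAB-VC).** Try every arm once. Then, until the run ends, pull an arm of largest index.

**Remarks.** Ties may be broken arbitrarily. In both models, $D_{j,n}>0$ and $D_{j,n}\ge\hat c_{j,n}-\sigma r_n$.

## 5. Regret Analysis for BMAB-FC and BMAB-VC

Let ALG be UF or ULV, according to the model. Our clean event $\mathsf{CE}$ says only that *the index of arm $*$ is at least $\rho_*$ in every round $K<t\le T$.*

**Lemma 3.** $\displaystyle\Pr[\neg\mathsf{CE}]\le\frac{1+\sigma}{\lambda B^2}+\frac\sigma B.$

*Proof.* If $I_{*,n}<\rho_*$, then $\hat v_{*,n}+r_n<v_*$ or $D_{*,n}>c_*$. The latter is possible only in BMAB-VC, where it means $\hat c_{*,n}-r_n>c_*$. So for each fixed $n$, Hoeffding's inequality gives $\Pr[I_{*,n}<\rho_*]\le(1+\sigma)B^{-4}$. A union bound over $n\le M\doteq B^2/\lambda$ yields
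$$\Pr[\neg\mathsf{CE}]\le(1+\sigma)MB^{-4}+\Pr[T>M].$$
In BMAB-FC the last term is zero, since $T\le B/\lambda\le M$. In BMAB-VC it is at most $\mathbb E[T]/M\le1/B$, by Lemma 1. □

Let $b_j=c_j+1$ in BMAB-FC and $b_j=2\rho_*$ in BMAB-VC. One pull of $j$ is charged at most $b_j$. This is immediate in BMAB-VC. In BMAB-FC we have $\rho_*\le1$, so the charge is at most $2\rho_*c_j-\alpha_j=\rho_*c_j+v_j\le c_j+1$.

**Lemma 4.** *On $\mathsf{CE}$, every arm $j$ with $d_j>0$ satisfies*
$$Q_j\le\frac{2w^2\ln B}{\alpha_j}+b_j,\qquad\text{where } w\doteq1+\sigma\rho_*.$$

*Proof.* Put $n=N_j-1$. If $n=0$, then $Q_j\le b_j$. Otherwise the last pull of $j$ occurs in a round $K<t\le T$. Arm $*$ is available in that round, so $I_{j,n}\ge\rho_*$. Clearing the denominator gives $\hat v_{j,n}+r_n\ge\rho_*(\hat c_{j,n}-\sigma r_n)$, that is,
$$\rho_*\hat c_{j,n}-\hat v_{j,n}\le wr_n.$$
The total charge of the first $n$ pulls is therefore at most
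$$n\,(2wr_n-\alpha_j)\le\frac{n\,w^2r_n^2}{\alpha_j}=\frac{2w^2\ln B}{\alpha_j},$$
because $(wr_n-\alpha_j)^2\ge0$. The last pull adds at most $b_j$. □

*Proof of the Main Theorems 1 and 2.* If no arm has $d_j>0$, Lemma 1 gives both bounds. Assume that some arm does.

On $\mathsf{CE}$ we use Lemma 4. Outside $\mathsf{CE}$ we use $\sum_{j:d_j>0}Q_j\le2\rho_*\sum_jC_j\le2\rho_*B$. Lemma 1 and (2) then give
$$R(\mathrm{ALG})\le\sum_{j:d_j>0}\Big(\frac{2w^2\ln B}{\alpha_j}+b_j\Big)+(h+\sigma)\rho_*+2\rho_*B\,\Pr[\neg\mathsf{CE}].$$

In BMAB-FC the middle term is $v_*\le1$. By Lemma 3, the last term is at most $2\rho_*/(\lambda B)\le2/B$. This is Theorem 1.

In BMAB-VC the middle term is $2\rho_*$. By Lemma 3, the last term is at most $4\rho_*/(\lambda B)+2\rho_*$. Moving this final $2\rho_*$ into the nonempty sum gives Theorem 2. □

## 6. Other Related Work

The count-based analysis of upper confidence bounds is standard since Auer et al. (2002). The shortest versions we know are those of Slivkins (2019) and Krishnamurthy (2025). Both treat bandits without costs, and both use concentration for every arm.

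Logarithmic bounds for other algorithms with random costs appear in Xia et al. (2015), Flajolet and Jaillet (2015), Cayci et al. (2020) and Heyden et al. (2023). The last three already allow dependent costs and rewards. The factor $(1+\rho_*)^2/\alpha_j$ already occurs in the bound of Xia et al. for Thompson sampling. The analysis of Cayci et al., which also covers unbounded costs, uses a concentration bound for ratios under a stability condition on the denominator.

The ingredients of our argument are known in other settings.

- Bounding an expected passage time by Wald's equation and a bound on the last step is classical in sequential analysis; see Lorden (1970).
- Writing regret as twice itself minus itself, and then completing a square, is the self-bounding technique of Wei and Luo (2018) and Zimmert and Seldin (2021).
- Replacing a ratio by a linear form is standard in fractional programming (Dinkelbach, 1967).
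- Comparing indices with the true optimal value, and obtaining sharper leading constants than the clean-event proof, are both familiar for ordinary bandits (Garivier & Cappé, 2011; Lattimore & Szepesvári, 2020, Chapters 7–8).

Closest in spirit, Ren and Zhang (2024) obtain sharp constants for Gaussian bandits from boundary-crossing estimates, with Wald's equation among their tools. We do not know of an earlier analysis of budgeted bandits that dispenses with tail bounds for the suboptimal arms.

## 7. Conclusion and Future Directions

Both theorems of Xu and Xu (2025) follow from one deterministic fact: a suboptimal arm whose index is at least $\rho_*$ has accumulated a charge of at most $2w^2\ln B/\alpha_j$. The proof uses a single price $\rho_*$ to convert budget into reward. It would be interesting to know whether dual prices give an equally short analysis when there are several resources.
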